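\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Limit laws of the generalized entropy density]{Limit Laws and a Sharp Entropy Threshold for the Generalized Entropy Density of Nonhomogeneous Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} {\small We determine how much of the generalized entropy ergodic theorem of Wang and Yang survives for a $b$-state Markov chain with arbitrary transition matrices. Along windows whose lengths tend to infinity, every limit law of the entropy density is carried by an interval $[t\log b,\ t\log b+(1-t)\log(b-1)]$ with $0\le t\le1$. Along asymptotically disjoint windows, every law on such an interval occurs for some chain. The mere existence of an entropy rate $H>0$ forces $\LL_1$ convergence of the classical entropy density if and only if $H\ge\log(b-1)$, and we find the optimal almost-everywhere bounds for every $H$. These results extend to chains on any primitive graph. For binary chains of order two, the threshold is the logarithm of the golden ratio. For first-order chains with $b\ge3$, an inequality between R\'enyi entropies shows that the density of a window of length $n$ leaves its interval by only $O(1/n)$ in probability.}

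\medskip
\noindent{\bf Key words and phrases:} Nonhomogeneous Markov chains; generalized entropy density; information spectrum; coupling; R\'enyi entropy

\medskip
\noindent{\bf MR Subject Classification:} 60F15, 60J10, 94A17.

\section{\bf Introduction}

Throughout, $(\xi_n)_{n=0}^\infty$ is a Markov chain on $\mathbf X=\{1,\dots,b\}$, $b\ge2$, with transition matrices $P_k=(p_k(i,j))$, $k\ge1$. The law of $\xi_a$ is $\mu_a$, and $p$ denotes the probability mass function of $\xi_{a,n}=(\xi_a,\dots,\xi_{a+n})$. Logarithms are natural, $[\cdot]$ is the integer part, and $\HH$ is Shannon entropy. Put
\begin{equation}
I_{a,n}=-\sum_{k=a+1}^{a+n}\log p_k(\xi_{k-1},\xi_k),\qquad
f_{a,n}=-\frac1n\log p(\xi_{a,n})=\frac{I_{a,n}-\log\mu_a(\xi_a)}n .
\end{equation}
A \emph{sequence of windows} consists of integers $a_n\ge0$ and $\phi(n)\ge1$ with $\phi(n)\to\infty$. The variable $f_{a_n,\phi(n)}$ is the \emph{generalized entropy density}, and $f_{0,n}$ is the classical one. The chain has \emph{entropy rate} $H$ if $Ef_{0,n}=\HH(\xi_{0,n})/n\to H$.

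For a stationary ergodic source with a finite alphabet, $f_{0,n}$ converges to the entropy rate by the Shannon--McMillan--Breiman theorem. Yang \cite{Y} reached the same conclusion for nonhomogeneous chains such that $n^{-1}\sum_{k\le n}\|P_k-P\|\to0$ for an irreducible stochastic matrix $P$. Chains of higher order and asymptotically circular chains were treated in \cite{YL} and \cite{ZYL}. Wang and Yang \cite{WY} passed to windows. They proved that $f_{a_n,\phi(n)}$ converges a.e.\ and in $\LL_1$ to the entropy rate of $P$, provided that
\begin{equation}\label{sum}
\sum_n e^{-\eps\phi(n)}<\infty\quad\text{for every }\eps>0
\end{equation}
and
\begin{equation}\label{ces}
\frac1{\phi(n)}\sum_{k=a_n+1}^{a_n+\phi(n)}\|P_k-P\|\to0,\qquad P\text{ irreducible}.
\end{equation}
See \cite{HW} for further results of this type. Limit theorems without a limiting matrix are known under ellipticity or contraction hypotheses \cite{Do,DoS,LaY}.

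Less is known for arbitrary matrices. Liu and Yang \cite{LY} showed that $f_{0,n}$ is asymptotic to the average of the entropies of the rows visited by the chain, but that average is random. Dietz and Sethuraman \cite{DS} found nondegenerate limit laws, including Dirichlet laws, for the occupation frequencies of chains with $P_k=\mathrm{Id}+G/k$. To our knowledge, the possible limit laws of the entropy density have not been described. They are the information spectra that govern fixed-length coding of nonergodic sources \cite{Han}.

In this paper we drop \eqref{ces} and determine what remains true. To cover chains of higher order as well, fix a primitive $b\times b$ matrix $A$ of zeros and ones. An \emph{$A$-chain} is a chain with $p_k(i,j)=0$ whenever $A(i,j)=0$. A \emph{path} is a sequence $x$ with $A(x_{k-1},x_k)=1$ for all $k$. It \emph{avoids} a path $y$ if $x_k\ne y_k$ at every common time $k$. Let $N_n$ be the number of paths $(x_0,\dots,x_n)$, and let $K_n$ be the largest number of them that avoid a single path $(y_0,\dots,y_n)$. Define
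\begin{equation}
h=\lim_n\frac{\log N_n}n,\qquad \kappa=\lim_n\frac{\log K_n}n,\qquad\theta=1-\frac\kappa h,
\end{equation}
\begin{equation}
J(u)=[u,\ \kappa+\theta u],\qquad 0\le u\le h .
\end{equation}
In the \emph{unrestricted case}, where all entries of $A$ equal $1$, every chain is an $A$-chain, $h=\log b$ and $\kappa=\log(b-1)$. Counts of paths that avoid a moving hole are studied in dimension theory by Kong, Sun and Wang \cite{KSW}.

Our results are as follows.
\begin{enumerate}
\item Every limit law of $f_{a_n,\phi(n)}$ for an $A$-chain is carried by some $J(u)$. If the windows are asymptotically disjoint, every such law occurs (Theorem \ref{T1}).
\item If an $A$-chain has entropy rate $H\ge\kappa$, then $f_{0,n}\to H$ in $\LL_1$. For every $H\in(0,\kappa)$ there is a counterexample (Theorem \ref{T2}, which also has a version for windows).
\item If an $A$-chain has entropy rate $H$, then a.e.\ all limit points of $f_{0,n}$ lie in $[(H-\kappa)^+/\theta,\ \kappa+\theta H]$. For every $H\in[0,h]$, a single chain attains both ends (Theorem \ref{T3}).
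\item In the unrestricted case with $b\ge3$, the distance from $f_{a,n}$ to a suitable $J(u)$ is $O(1/n)$ in probability, with exponential tails, uniformly over all chains (Theorem \ref{T4}).
\end{enumerate}

The main idea is to compute entropy along Doeblin's coupling (see \cite{Li}). Before two copies of the chain meet, each avoids the other and so produces entropy at rate at most $\kappa$. After they meet, they produce the same entropy. The examples turn this constraint into a construction. Theorem \ref{T4} needs a different argument, a backward induction on a weighted combination of R\'enyi entropies.

Section 2 contains the entropy inequalities and the basic construction. The theorems are stated and proved in Section 3.

\section{\bf Some lemmas}

Fix $\rho\ge1$ such that all entries of $A^\rho$ are positive. Let $H_{a,n}(i)$ be the entropy of the path generated from state $i$ by $P_{a+1},\dots,P_{a+n}$. Thus $E[I_{a,n}\mid\xi_{0,a}]=H_{a,n}(\xi_a)$. Summing over paths gives
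\begin{equation}\label{mom}
E[e^{I_{a,n}}\mid\xi_{0,a}]\le b^n,\qquad Ee^{-\log\mu_a(\xi_a)}\le b .
\end{equation}
By Jensen's inequality, $Ee^{I_{a,n}/n}\le b$. Hence each moment of $I_{a,n}/n$ and of $f_{a,n}$ is bounded uniformly in $a$, $n$ and the chain. Also $f_{a,n}-I_{a,n}/n\to0$ in $\LL_2$, uniformly in $a$. We use these facts freely to pass between modes of convergence.

\begin{lem}\label{L1}
The limits $h$ and $\kappa$ exist, $0\le\kappa<h$, and $K_n\ge e^{\kappa n}$. There are numbers $\eps_L\ge0$ tending to $0$ such that
\[
\log N_t\le ht+L\eps_L,\qquad\log K_t\le\kappa t+L\eps_L\qquad(0\le t\le L).
\]
\end{lem}

\begin{proof}
By the Perron--Frobenius theorem, $h$ exists and $Av=e^hv$ for a positive vector $v$. Clearly $K_{m+n}\le K_mK_n$. The graph of $A$ contains a simple cycle of length at least two, and two paths running around it from different points avoid each other. So $K_n\ge1$, and Fekete's lemma gives $\kappa=\inf_nn^{-1}\log K_n\ge0$. The existence of $\eps_L$ follows from the existence of the two limits.

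Consider Parry's stochastic matrix \cite{Pa},
\begin{equation}\label{parry}
P^*(i,j)=e^{-h}A(i,j)v_j/v_i .
\end{equation}
The product of its entries along any path of $n$ steps is $e^{-hn+O(1)}$. If $\delta>0$ is the least entry of $(P^*)^\rho$, a chain with matrix $P^*$ avoids a given path for $n$ steps with probability at most $(1-\delta)^{[n/\rho]}$. Therefore $K_n\le e^{hn+O(1)}(1-\delta)^{[n/\rho]}$, and $\kappa<h$.
\end{proof}

\begin{lem}\label{L2}
There are numbers $\eta_L\to0$, depending only on $A$, with the following property. For every $A$-chain, every $a\ge0$ and every $L\ge1$, there is $u\in[0,h]$ such that
\[
u\le H_{a,L}(i)/L\le\kappa+\theta u+\eta_L\qquad\text{for all }i\in\mathbf X .
\]
\end{lem}

\begin{proof}
We may take $a=0$. Write $H(i)=H_{0,L}(i)$. Run copies $X=(X_0,\dots,X_L)$ and $Y=(Y_0,\dots,Y_L)$ of the chain from $i$ and $j$, independently until they meet and together afterwards. Let $T$ be the meeting time, with $T=L$ if they do not meet. Put
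\[
R=E\sum_{k=T}^{L-1}\HH\big(p_{k+1}(X_k,\cdot)\big).
\]
In the chain rule for $\HH(X,Y)$, a step from a time $k<T$ contributes the entropies of both rows. A step from a time $k\ge T$ contributes the entropy of the common row once. Thus $\HH(X,Y)=H(i)+H(j)-R$, that is,
\[
H(i)=\HH(X\mid Y)+R .
\]

Given $Y$ and $T=t\ge1$, the path $(X_0,\dots,X_{t-1})$ avoids $Y$, the state $X_t$ has at most $b$ values, and the rest of $X$ is determined. If $T=0$, then $X=Y$. By Lemma \ref{L1},
\[
\HH(X\mid Y)\le\HH(T)+\HH(X\mid Y,T)\le\log(b(L+1))+\kappa ET+L\eps_L .
\]
Since $X_k=Y_k$ for $T\le k<L$, we have $R\le H(j)$. The Markov property at $T$ also gives
\[
R=EH_{T,L-T}(X_T)\le h(L-ET)+L\eps_L .
\]
Average these two bounds on $R$ with weights $\theta$ and $1-\theta=\kappa/h$. The terms in $ET$ then cancel, and
\[
H(i)\le\kappa L+\theta H(j)+L\eta_L,\qquad \eta_L=2\eps_L+L^{-1}\log(b(L+1)).
\]
Moreover $H(i)\le hL+L\eps_L$ and $h=\kappa+\theta h$. So $u=\min\{h,\min_jH(j)/L\}$ has the required property.
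\end{proof}

For a stochastic matrix $Q$, let $c(Q)=\frac12\max_{i,j}\sum_l|Q(i,l)-Q(j,l)|$ be Dobrushin's coefficient \cite{Do}. Recall that $c(QQ')\le c(Q)c(Q')$, and that the oscillation of $Qg$ is at most $c(Q)$ times the oscillation of the function $g$.

\begin{lem}\label{L3}
For every $\eps\in(0,1)$ there are $L\ge1$ and $\delta>0$ such that, for every $A$-chain and every $a$,
\[
\max_iH_{a,L}(i)\ge(\kappa+2\eps)L\quad\Longrightarrow\quad c(P_{a+1}\cdots P_{a+L})\le1-\delta .
\]
\end{lem}

\begin{proof}
Put $\delta=\eps/(4b\log b)$, and choose $L\ge2/\eps$ with $K_Le^{-(\kappa+\eps)L}\le\delta$. Take $a=0$, and let $X$ start from a maximizing state $i$. Let $\mathcal E$ be the set of paths from $i$ whose probability lies in $(0,e^{-(\kappa+\eps)L}]$, and let $\beta=\PP(X\in\mathcal E)$. Since $|\mathcal E|\le b^L$,
\[
(\kappa+2\eps)L\le\HH(X)\le(\kappa+\eps)L+\beta L\log b-\beta\log\beta .
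\]
As $-\beta\log\beta\le1$, we get $\beta\ge\eps/(2\log b)$. So some state $l$ satisfies $\PP(X\in\mathcal E,\ X_L=l)\ge2\delta$.

Let $Y'$ be an independent copy of the chain started from an arbitrary state $j$. Let $Y$ follow $Y'$ until it meets $X$, and follow $X$ afterwards. Then $Y$ is also a copy started from $j$. Conditioning on $Y'$ gives
\[
\PP(X\in\mathcal E,\ X\text{ avoids }Y')\le K_Le^{-(\kappa+\eps)L}\le\delta .
\]
Hence $\PP(Y_L=l)\ge\delta$. Thus every entry in column $l$ of $P_1\cdots P_L$ is at least $\delta$, which proves the claim.
\end{proof}

\begin{lem}\label{L4}
For every $L\ge1$ and $\eps>0$ there are $C,\gamma>0$, depending only on $b,L,\eps$, such that for all $a\ge0$ and $n\ge1$,
\[
\PP\Big(\Big|f_{a,n}-\frac1n\sum_{l=0}^{[n/L]-1}H_{a+lL,L}(\xi_{a+lL})\Big|>\eps\Big)\le Ce^{-\gamma n}.
\]
\end{lem}

\begin{rem}
This is the exponential moment argument of \cite[Lemma 1]{WY}, applied to $L$ steps at a time.
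\end{rem}

\begin{proof}
The variable $Z_l=I_{a+lL,L}-H_{a+lL,L}(\xi_{a+lL})$ has conditional mean zero given $\xi_{0,a+lL}$. By \eqref{mom}, the conditional mean of $e^{|Z_l|}$ is at most $b^{2L}$. For $|t|\le\frac12$ we have $e^{tx}\le1+tx+4t^2e^{|x|}$, so
\[
E\exp\Big(t\sum_{l<[n/L]}Z_l\Big)\le\exp(4b^{2L}t^2n).
\]
Markov's inequality with small $t$ of either sign shows that $\PP(|\sum_lZ_l|>\eps n/2)$ is exponentially small. The remainder $W=nf_{a,n}-\sum_lI_{a+lL,L}$ is nonnegative, and $Ee^W\le b^L$ by \eqref{mom}. Hence $\PP(W>\eps n/2)\le b^Le^{-\eps n/2}$.
\end{proof}

The examples are built from the following pieces. A \emph{resetting block} of length $n$ is a sequence $P_1,\dots,P_n$ of stochastic matrices supported by $A$ such that, for every initial state, the chain ends in state $1$ and $I_{0,n}/n$ has the same law. We call $I_{0,n}/n$ the \emph{density} of the block. By the Markov property, resetting blocks placed on nonoverlapping time intervals have independent densities.

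\begin{lem}\label{L5}
Let $0\le u\le h$, and let $\nu$ be a probability law on $J(u)$. There are resetting blocks of all lengths $n\ge\rho$ whose densities converge in law to $\nu$ as $n\to\infty$.
\end{lem}

\begin{proof}
\emph{Step 1: steering.} All states can be led to a prescribed target by $\rho$ deterministic matrices. Indeed, when $k$ steps remain, send each state that can reach the target in exactly $k$ steps to a successor that can reach it in exactly $k-1$ steps. These moves contribute nothing to $I_{0,n}$. In particular, resetting blocks exist for all $n\ge\rho$.

By a diagonal argument, the set of laws for which the conclusion holds is weakly closed. The length of $J(u)$ is $(1-u/h)\kappa$. We may therefore assume that $0<u<h$ and that $\nu$ puts masses $\pi_1,\dots,\pi_d>0$ at the points
\begin{equation}\label{atoms}
u+(1-u/h)(1-t_l)\kappa,\qquad 0<t_1<\dots<t_d<1 .
\end{equation}
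Let $n$ be large, and put $m=[(1-u/h)n]$, $k_l=[t_lm]$ and $k_{d+1}=m$. We first define $m$ matrices on the time interval $[0,m]$.

\emph{Step 2: the avoiding paths.} Choose a path $y$ on $[0,m]$ that is avoided by $K_m$ paths. Call the intervals $[k_l,k_l+\rho]$, $1\le l\le d$, the \emph{gates}. By the pigeonhole principle, there is a path $z$ avoiding $y$ such that at least $K_mb^{-(\rho+1)d}$ of the paths avoiding $y$ agree with $z$ on all gates.

Let $\mathcal B_l$ be the set of paths on $[k_l+\rho,k_{l+1}]$ that avoid $y$, start at $z_{k_l+\rho}$ and, if $l<d$, end at $z_{k_{l+1}}$. Then
\[
e^{\kappa m}b^{-(\rho+1)d}\le K_{k_1}\prod_{l=1}^d|\mathcal B_l|,\qquad|\mathcal B_l|\le K_{k_{l+1}-k_l-\rho}.
\]
By Lemma \ref{L1}, these inequalities force
\begin{equation}\label{Bl}
\log|\mathcal B_l|=\kappa(k_{l+1}-k_l)+o(n),\qquad1\le l\le d .
\end{equation}

\emph{Step 3: the rows.} The uniform law on $\mathcal B_l$ is Markov: from the current state, choose a successor with probability proportional to its number of admissible completions. For $k_l+\rho\le k<k_{l+1}$, use these rows at the states visited by $\mathcal B_l$ at time $k$. For $k_l\le k<k_l+\rho$, send $z_k$ to $z_{k+1}$.

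On gate $l$, choose a path $w$ from $y_{k_l}$ to $z_{k_l+\rho}$. Let $\sigma<k_l+\rho$ be the last time at which $w$ equals $y$, and let $\tau$ be the first later time at which $w$ equals $z$. For $\sigma<k<\tau$ we have $w_k\notin\{y_k,z_k\}$, and we send $w_k$ to $w_{k+1}$. At time $\sigma$, send $y_\sigma$ to $w_{\sigma+1}$ with probability $\pi_l/(\pi_l+\dots+\pi_d)$, and otherwise to $y_{\sigma+1}$.

At every time $k$ other than these $d$ branching times, send $y_k$ to $y_{k+1}$. No row has been defined twice. Fill in the remaining rows arbitrarily, subject to $A$.

A chain started at $y_0$ leaves $y$ in gate $l$ with probability $\pi_l$, and never returns to it. In that case its path has probability exactly $\pi_l\prod_{j\ge l}|\mathcal B_j|^{-1}$. By \eqref{Bl}, the negative logarithm of this probability is $\kappa(1-t_l)m+o(n)$.

\emph{Step 4: the block.} Concatenate $\rho$ matrices steering to $y_0$, the $m$ matrices just defined, $n-m-2\rho$ copies of the matrix $P^*$ in \eqref{parry}, and $\rho$ matrices steering to state $1$. This is a resetting block. With probability $\pi_l$ it gives
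\[
I_{0,n}=\kappa(1-t_l)m+h(n-m)+o(n).
\]
After division by $n$, this tends to the point \eqref{atoms}.
\end{proof}

The last two lemmas are needed only for Theorem \ref{T4}. For a probability vector $p$ and $\alpha>0$, $\alpha\ne1$, let $\HH_\alpha(p)=(1-\alpha)^{-1}\log\sum_jp_j^\alpha$ be the R\'enyi entropy. If $p$ has $b$ entries, put $D_\alpha(p)=\log b-\HH_\alpha(p)\in[0,\log b]$.

\begin{lem}\label{L6}
If $p$ has $b$ entries, $r>0$ and $0<\sigma<1$, then
\[
D_{1-\sigma}(p)\ge\frac{1-\sigma}{1+r}\,b^{-r-\sigma}D_{1+r}(p).
\]
\end{lem}

\begin{proof}
We use the method of functional domination; see \cite{SV}. Let
\[
g_\alpha(t)=\frac{t^\alpha-1-\alpha(t-1)}{\alpha(\alpha-1)},\qquad
G_\alpha=\frac1b\sum_jg_\alpha(bp_j)=\frac{e^{(\alpha-1)D_\alpha(p)}-1}{\alpha(\alpha-1)} .
\]
Since $g_\alpha(1)=g_\alpha'(1)=0$ and $g_\alpha''(t)=t^{\alpha-2}$, we have $g_{1+r}\le b^{r+\sigma}g_{1-\sigma}$ on $[0,b]$. Using $e^x\ge1+x$ twice, we obtain
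\[
\frac{D_{1+r}(p)}{1+r}\le G_{1+r}\le b^{r+\sigma}G_{1-\sigma}\le b^{r+\sigma}\frac{D_{1-\sigma}(p)}{1-\sigma}.\qedhere
\]
\end{proof}

\begin{lem}\label{L7}
Let $b\ge3$, $\theta=1-\log(b-1)/\log b$, $s=1/20$ and $r=\theta s$. For a probability vector $(p_1,\dots,p_b)$ and $x_1,\dots,x_b\in(0,1]$, put
\[
S=\sum_jx_j,\quad U=\Big(\sum_jp_j^{1-s}x_j^s\Big)^{1/s},\quad V=\Big(\sum_jp_j^{1+r}(1+2x_j)^{-s}\Big)^{-1/s}.
\]
Then $U\le S$ and $S+2U\le(b-1)V$.
\end{lem}

\begin{proof}
The first claim is H\"older's inequality. For the second, put
\[
D=D_{1+r}(p),\quad w=be^{-D},\quad z=e^{-\theta D},\quad q_j=w^rp_j^{1+r},\quad G=\Big(\sum_jq_jx_j^{1/4}\Big)^4 .
\]
Then $q$ is a probability vector. Since $b^\theta=b/(b-1)$, we have $(b-1)w^\theta=bz$ and $(b-1)/b\le z\le1$. Also $\min_jx_j\le G\le1$, so
\begin{equation}\label{S}
S\le b-1+G .
\end{equation}

The second derivative of $t\mapsto(1+2t^4)^{-s}$ is
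\[
-8st^2(1+2t^4)^{-s-2}\big(3-(2+8s)t^4\big),
\]
so this function is concave on $[0,1]$. Jensen's inequality gives $\sum_jq_j(1+2x_j)^{-s}\le(1+2G)^{-s}$. Hence $V\ge w^\theta(1+2G)$, that is,
\begin{equation}\label{V}
(b-1)V\ge bz(1+2G).
\end{equation}

Next let $\sigma=s(1+4r)/(1-4s)$ and $D'=D_{1-\sigma}(p)$. For $p_j>0$,
\[
p_j^{1-s}x_j^s=w^{-4rs}\big(q_jx_j^{1/4}\big)^{4s}\big(p_j^{1-\sigma}\big)^{1-4s}.
\]
H\"older's inequality and the identity $\sum_jp_j^{1-\sigma}=(be^{-D'})^\sigma$ give
\[
U\le Gw^{-4r}(be^{-D'})^{1+4r}=bG\exp\{4rD-(1+4r)D'\}.
\]
The quantity $b\theta=b\log(b/(b-1))/\log b$ decreases with $b$, and therefore so do $\theta$ and $\theta b^{0.1}$. Evaluating at $b=3$, we find that for all $b\ge3$
\[
\theta<0.37,\qquad r<0.02,\qquad\sigma<0.07,\qquad2.2\,\theta b^{0.1}<0.93 .
\]
By Lemma \ref{L6},
\[
(1+4r)D'\ge0.93\,b^{-0.1}D\ge2.2\,\theta D=(2\theta+4r)D .
\]
Thus $U\le bGz^2$. In view of \eqref{S} and \eqref{V}, it remains to check that
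\[
b-1+G+2bGz^2\le bz(1+2G).
\]
Both sides are affine in $G\in[0,1]$. At $G=0$ the inequality says $z\ge(b-1)/b$. At $G=1$ it says $(2z-1)(z-1)\le0$. Both hold.
\end{proof}

\section{\bf The Main Results}

We begin with the classification of limit laws. Call a sequence of windows \emph{asymptotically disjoint} if
\[
\Big(\max_{k<n}(a_k+\phi(k))-a_n\Big)^+=o(\phi(n)).
\]
Examples are $a_n=2^n$, $\phi(n)=n$, and $a_n=0$, $\phi(n)=n!$.

\begin{thm}\label{T1}
Let $A$ be primitive, and let $(a_n,\phi(n))$ be a sequence of windows.

(i) For every $A$-chain there are nonrandom $u_n\in[0,h]$ such that
\[
\dist\big(f_{a_n,\phi(n)},J(u_n)\big)\to0\quad\text{in }\LL_1 .
\]
If \eqref{sum} holds, they can be chosen so that the convergence also holds a.e.

(ii) If $f_{a_n,\phi(n)}$ converges in law to $\nu$ for some $A$-chain, then $\nu(J(u))=1$ for some $u\in[0,h]$.

(iii) Suppose that the windows are asymptotically disjoint. Then every law carried by some $J(u)$ is the limit law of $f_{a_n,\phi(n)}$ for some $A$-chain.
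\end{thm}

\begin{rem}
The interval $J(u)$ corresponds to the interval $[\theta(h-u),\,h-u]$ for the redundancy $h-f_{a_n,\phi(n)}$. So the limiting redundancy can vary by the factor $1/\theta$, and by no more.
\end{rem}

\begin{rem}
For $a_n=2^n$ and $\phi(n)=n$, the chain constructed in (iii) has $P_k=P^*$ outside a set of density zero. It therefore satisfies the hypothesis of Yang \cite{Y}. It was noted in \cite[Remark 3]{WY} that this hypothesis does not imply \eqref{ces}. Part (iii) shows that along these windows it does not exclude any limit law.
\end{rem}

\begin{rem}
Part (iii) does not cover the full sequence $a_n=0$, $\phi(n)=n$. There Theorem \ref{T2} gives a further restriction, and we do not classify the limit laws.
\end{rem}

\begin{proof}
Proof of (i). Fix $\eps>0$ and choose $L$ with $\eta_L\le\eps$. Given $a$ and $n\ge L$, put $N=[n/L]$. Apply Lemma \ref{L2} at the times $a+lL$, $0\le l<N$, and let $u$ be the average of the resulting numbers. For every realization of the chain,
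\[
u\le\frac1{NL}\sum_{l<N}H_{a+lL,L}(\xi_{a+lL})\le\kappa+\theta u+\eps .
\]
Replacing $NL$ by $n$ changes the middle term by at most $L\log b/n$. By Lemma \ref{L4}, there are $C,\gamma>0$ depending only on $A$ and $\eps$ such that
\begin{equation}\label{conf}
\PP\big(\dist(f_{a,n},J(u))>3\eps\big)\le Ce^{-\gamma n}.
\end{equation}
After enlarging $C$, such a $u$ exists for every $n\ge1$.

Apply \eqref{conf} to the $n$th window with $\eps=1/m$, obtaining $u_n^{(m)}$, $C_m$ and $\gamma_m$. Choose $n_1<n_2<\cdots$ such that $C_me^{-\gamma_m\phi(n)}\le2^{-m}$ for $n\ge n_m$, and put $u_n=u_n^{(m)}$ for $n_m\le n<n_{m+1}$. This gives convergence in probability, hence in $\LL_1$. Under \eqref{sum}, choose $n_m$ so that $\sum_{n\ge n_m}C_me^{-\gamma_m\phi(n)}\le2^{-m}$, and apply the Borel--Cantelli lemma.

\medskip
Proof of (ii). Pass to a subsequence along which $u_n\to u$, and use (i).

\medskip
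Proof of (iii). Let $\nu$ be the given law. Put $e_n=a_n+\phi(n)$ and $a_n'=\max\{a_n,\max_{k<n}e_k\}$. For large $n$ the intervals $[a_n',e_n]$ do not overlap and have length $(1+o(1))\phi(n)$. Place on them the blocks that Lemma \ref{L5} provides for $\nu$, and use $P^*$ elsewhere. Then
\[
\phi(n)f_{a_n,\phi(n)}=-\log p(\xi_{a_n,a_n'-a_n})+I_{a_n',e_n-a_n'} .
\]
The first term is nonnegative and has mean at most $(a_n'-a_n+1)\log b=o(\phi(n))$. The second, divided by $\phi(n)$, converges in law to $\nu$.
\end{proof}

We next ask when \eqref{ces} can be replaced by the mere existence of an entropy rate.

\begin{thm}\label{T2}
Let $A$ be primitive.

(i) Let $H\ge\kappa$. Suppose that an $A$-chain and a sequence of windows satisfy
\begin{equation}\label{rate}
Ef_{a_n,[t\phi(n)]}\to H\qquad\text{for every }t\in(0,1].
\end{equation}
Then $f_{a_n,\phi(n)}\to H$ in $\LL_1$. In particular, $f_{0,n}\to H$ in $\LL_1$ for every $A$-chain with entropy rate $H\ge\kappa$.

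(ii) For every $H\in(0,\kappa)$ there is an $A$-chain with entropy rate $H$ for which $f_{0,n}$ does not converge in probability.
\end{thm}

\begin{rem}
For $H=0$ the conclusion of (i) is trivial. Conditions \eqref{sum} and \eqref{ces} pass to the windows $(a_n,[t\phi(n)])$, so by \cite{WY} they imply \eqref{rate}, with $H$ the entropy rate of $P$. If $\kappa>0$ and $0<H<h$, Theorem \ref{T1}(iii) shows that \eqref{rate} for $t=1$ alone is not enough.
\end{rem}

\begin{proof}
Proof of (i). Fix $d$, and cut the $n$th window into $d$ pieces at the times $T_l=a_n+[l\phi(n)/d]$. Suppressing $n$ from the notation, put
\[
F_l=\frac{I_{T_{l-1},T_l-T_{l-1}}}{T_l-T_{l-1}},\qquad Q_l=P_{T_{l-1}+1}\cdots P_{T_l},\qquad1\le l\le d .
\]
By \eqref{rate}, $EF_l\to H$. Also $f_{a_n,\phi(n)}-d^{-1}\sum_lF_l\to0$ in $\LL_2$. Every subsequence has a further subsequence along which all the numbers $c(Q_l)$ converge, and we work along it. Call $l$ \emph{mixing} if $c(Q_l)\to0$.

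Suppose that $l$ is not mixing. Fix $\eps\in(0,1)$, take $L$ from Lemma \ref{L3}, and divide piece $l$ into consecutive intervals $[a,a+L]$ and a remainder. Since $c$ is submultiplicative, only a bounded number of these intervals satisfy $\max_iH_{a,L}(i)\ge(\kappa+2\eps)L$. Lemma \ref{L4} then gives $\PP(F_l>\kappa+4\eps)\to0$. As $\eps$ is arbitrary and $H\ge\kappa$, we get $E(F_l-H)^+\to0$. Together with $EF_l\to H$, this yields $F_l\to H$ in $\LL_1$, and hence in $\LL_2$. So all covariances involving $F_l$ tend to zero.

Suppose that $l$ is mixing and $j<l<k$. Then $E[F_k\mid\xi_{0,T_{l-1}}]=(Q_lg)(\xi_{T_{l-1}})$ for a function $g$ with values in $[0,\log b]$. Consequently
\[
|\operatorname{Cov}(F_j,F_k)|\le c(Q_l)(\log b)^2\to0 .
\]

Thus $\operatorname{Cov}(F_j,F_k)\to0$ unless $j$ and $k$ are mixing and are equal or adjacent in the list of mixing indices. There are at most $3d$ such ordered pairs, and $EF_l^2\le2Ee^{F_l}\le2b$. Since the first subsequence was arbitrary,
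\[
\limsup_n\operatorname{Var}f_{a_n,\phi(n)}\le6b/d .
\]
Let $d\to\infty$, and use \eqref{rate} with $t=1$.

\medskip
Proof of (ii). Let $\nu$ have mass $\beta=H/\kappa$ at $\kappa$ and mass $1-\beta$ at $0$. It is carried by $J(0)=[0,\kappa]$. Let $N$ run through the powers of two that are at least $\rho$. Place on $[N,2N]$ the block of Lemma \ref{L5} for $\nu$, and use $P^*$ before the first block. The variables $I_{N,N}/N=2f_{0,2N}-f_{0,N}$ are independent and have a nondegenerate limit law. Hence $f_{0,n}$ does not converge in probability.

It remains to find the entropy rate. Fix $t\in(0,1)$, put $M=[tN]$, and write
\[
I_{N,N}=I_{N,M}+I_{N+M,N-M}.
\]
Both terms are nonnegative. So every subsequential limit law of $I_{N,M}/M$ has mass at least $1-\beta>0$ at $0$. By Theorem \ref{T1}(ii) it is carried by some $J(u)$, and necessarily $u=0$. Its mean is therefore at most $\beta\kappa=H$. Thus $EI_{N,M}\le MH+o(N)$, and likewise $EI_{N+M,N-M}\le(N-M)H+o(N)$.

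Since $EI_{N,N}=NH+o(N)$, it follows that $EI_{N,[tN]}=tNH+o(N)$. By monotonicity in $t$, this holds uniformly on $[0,1]$. Summing over the dyadic intervals gives $Ef_{0,n}\to H$.
\end{proof}

Almost-everywhere convergence behaves differently.

\begin{thm}\label{T3}
Let $A$ be primitive and $0\le H\le h$. Put
\[
H_-=(H-\kappa)^+/\theta,\qquad H_+=\kappa+\theta H .
\]

(i) If the windows satisfy \eqref{sum} and an $A$-chain satisfies $Ef_{a_n,\phi(n)}\to H$, then
\[
H_-\le\liminf_nf_{a_n,\phi(n)}\le\limsup_nf_{a_n,\phi(n)}\le H_+\quad\text{a.e.}
\]

(ii) There is an $A$-chain such that $f_{0,n}\to H$ in $\LL_1$, while
\[
\liminf_nf_{0,n}=H_-\quad\text{and}\quad\limsup_nf_{0,n}=H_+\quad\text{a.e.}
\]
\end{thm}

\begin{rem}
It follows that an entropy rate $H$ guarantees a.e.\ convergence of $f_{0,n}$ for all $A$-chains exactly when $\kappa=0$ or $H=h$.
\end{rem}

\begin{proof}
Proof of (i). Take $u_n$ from Theorem \ref{T1}(i), with a.e.\ convergence. By Jensen's inequality, $\dist(H,J(u_n))\to0$. Hence $H_--o(1)\le u_n\le H+o(1)$, and the claim follows.

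\medskip
Proof of (ii). Both $H_-$ and $H$ lie in $J(H_-)=[H_-,\max\{\kappa,H\}]$, and both $H$ and $H_+$ lie in $J(H)$. Let $v_m=H_-$ for odd $m$ and $v_m=H_+$ for even $m$. Apply Lemma \ref{L5} to the law with mass $1/m$ at $v_m$ and the remaining mass at $H$. We obtain $\ell_m\ge\rho$ such that for every length at least $\ell_m$ there is a resetting block whose density $F$ satisfies
\begin{equation}\label{stage}
E|F-H|\le\frac{2h}m,\qquad\PP\Big(|F-v_m|<\frac1m\Big)\ge\frac1{2m}.
\end{equation}

Use $P^*$ up to time $\ell_1$, and then proceed in stages $m=1,2,\dots$. Stage $m$ starts at a time that is at least $m\ell_m$. During it, whenever the matrices have been defined up to time $T$, we append a block of length $\lceil T/m\rceil$ satisfying \eqref{stage}. The blocks of the stage are grouped into \emph{rounds} of $m^2$ consecutive blocks. The stage consists of finitely many rounds, at least $(2m)^{m^2}$ of them, and enough to pass time $(m+1)\ell_{m+1}$.

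The block containing time $n$ has length $o(n)$. So the first inequality in \eqref{stage} and the triangle inequality give $E|I_{0,n}-nH|=o(n)$. Thus $f_{0,n}\to H$ in $\LL_1$, and (i) applies.

Call a round of stage $m$ \emph{successful} if all its densities are within $1/m$ of $v_m$. These events are independent, and their probabilities add up to at least $1$ in each stage. By the second Borel--Cantelli lemma, a.e.\ there are infinitely many successful rounds in odd stages and infinitely many in even stages. If $[T,T']$ is a successful round of stage $m$, then $T'/T\ge(1+1/m)^{m^2}\ge2^m$ and
\[
|f_{0,T'}-v_m|\le2^{-m}|f_{0,T}-v_m|+1/m .
\]
By (i), $f_{0,n}$ is a.e.\ bounded. So $H_-$ and $H_+$ are a.e.\ limit points of $f_{0,n}$, and by (i) they are the extreme ones.
\end{proof}

In the setting of \cite{WY} with at least three states, Theorem \ref{T1}(i) holds at every finite length with no error of order $n^{-1/2}$.

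\begin{thm}\label{T4}
Let $b\ge3$, $\kappa=\log(b-1)$, $\theta=1-\kappa/\log b$ and $s=1/20$. For every nonhomogeneous Markov chain on $b$ states and all $a\ge0$, $n\ge1$,
\begin{equation}\label{renyi}
\HH_{1-s}(\xi_{a,n})\le(n+1)\kappa+\theta\,\HH_{1+\theta s}(\xi_{a,n}).
\end{equation}
Consequently, with $u=\HH_{1+\theta s}(\xi_{a,n})/(n+1)\in[0,\log b]$, we have for all $t\ge0$
\begin{align}
\PP\big(nf_{a,n}\le(n+1)u-t\big)&\le e^{-\theta t/20},\label{low}\\
\PP\big(nf_{a,n}\ge(n+1)(\kappa+\theta u)+t\big)&\le e^{-t/20}.\label{up}
\end{align}
\end{thm}

\begin{rem}
Independent uniform letters give equality in \eqref{renyi}. The inequality is also sharp, up to an additive constant depending only on $b$, over the whole range of $u$. To see this, let the first $m$ letters all equal $b$ with probability $\frac12$, and otherwise be independent and uniform on $\{1,\dots,b-1\}$. Let the other $n+1-m$ letters be independent and uniform on $\mathbf X$. Then both sides equal $m\kappa+(n+1-m)\log b+O(1)$. For $b=2$, independent tosses of a biased coin violate \eqref{renyi}. We have not optimized the value $1/20$.
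\end{rem}

\begin{proof}
Put $r=\theta s$. Regard $\mu_a$ as a stochastic matrix with equal rows. Then $\xi_{a,n}$ is generated by $n+1$ matrices from an arbitrary starting state. Consider the path generated from state $i$ by the last $k$ of these matrices. Let $x_i^{(k)}$ and $y_i^{(k)}$ be the exponentials of its R\'enyi entropies of orders $1-s$ and $1+r$. Then $x_i^{(0)}=y_i^{(0)}=1$. If $(p_j)$ is row $i$ of the matrix preceding the last $k$, then
\[
\big(x_i^{(k+1)}\big)^s=\sum_jp_j^{1-s}\big(x_j^{(k)}\big)^s,\qquad
\big(y_i^{(k+1)}\big)^{-r}=\sum_jp_j^{1+r}\big(y_j^{(k)}\big)^{-r}.
\]
Put $M_0=1$ and $M_{k+1}=\sum_jx_j^{(k)}$. We claim that, for $0\le k\le n+1$ and all $i$,
\begin{equation}\label{inv}
x_i^{(k)}\le M_k,\qquad M_k+2x_i^{(k)}\le3(b-1)^k\big(y_i^{(k)}\big)^\theta .
\end{equation}

This is clear for $k=0$. Assume it for $k$, and apply Lemma \ref{L7} to $(p_j)$ and $x_j=x_j^{(k)}/M_k$. In the notation of that lemma, $M_{k+1}=M_kS$ and $x_i^{(k+1)}=M_kU$. So $x_i^{(k+1)}\le M_{k+1}$. By \eqref{inv},
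\[
\big(y_j^{(k)}\big)^{-r}\le\big(3(b-1)^k/M_k\big)^s(1+2x_j)^{-s}.
\]
Inserting this in the recursion for $y$ gives $M_kV\le3(b-1)^k(y_i^{(k+1)})^\theta$. Hence
\[
M_{k+1}+2x_i^{(k+1)}=M_k(S+2U)\le(b-1)M_kV\le3(b-1)^{k+1}\big(y_i^{(k+1)}\big)^\theta ,
\]
which completes the induction.

For $k=n+1$, \eqref{inv} yields $x_i^{(n+1)}\le(b-1)^{n+1}(y_i^{(n+1)})^\theta$. This is \eqref{renyi}. Finally,
\[
Ee^{-rnf_{a,n}}=e^{-r\HH_{1+r}(\xi_{a,n})},\qquad Ee^{snf_{a,n}}=e^{s\HH_{1-s}(\xi_{a,n})},
\]
so \eqref{low} and \eqref{up} follow from Markov's inequality and \eqref{renyi}.
\end{proof}

\begin{cor}
Let $b\ge2$ and $m\ge1$, and let $\lambda$ be the positive root of
\[
\lambda^m=(b-1)(\lambda^{m-1}+\dots+\lambda+1).
\]
Theorems \ref{T1}, \ref{T2} and \ref{T3} hold for the class of all nonhomogeneous Markov chains of order $m$ on $b$ letters, with $h=\log b$ and $\kappa=\log\lambda$. In particular, for binary chains of order two, an entropy rate $H\in(0,\log2]$ guarantees $f_{0,n}\to H$ in $\LL_1$ if and only if
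\[
H\ge\log\frac{1+\sqrt5}2 .
\]
\end{cor}

\begin{proof}
Passing to overlapping words of $m$ letters identifies these chains with the $A$-chains on the de Bruijn graph with $b^m$ vertices. This graph is primitive and has $h=\log b$. Window lengths change by $m-1$, which affects none of the statements.

Let $c_n$ be the number of words of length $n$ that never agree with a given word in $m$ consecutive places. It does not depend on the given word, and $K_n=c_{n+m}$ (compare \cite{KSW}). Sorting by the position of the last disagreement gives $c_n=(b-1)(c_{n-1}+\dots+c_{n-m})$ for $n\ge m$. By induction, $c_n/\lambda^n$ stays between two positive constants. Hence $\kappa=\log\lambda$.
\end{proof}

\end{document}
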